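# Visible and invisible extremal directions in high-dimensional Gaussian copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria for the number of extremal directions are computed from the faces of the simplex onto which the $k$ largest of $n$ observations are projected. Their usual test case has standard Pareto margins and a Gaussian copula, so that the extremal directions are coordinate axes. We determine which directions are observed in this model when the number $s$ of axes grows like a power of $n/k$. The correlation matrix is arbitrary, with off-diagonal entries bounded away from one. An axis keeps a frequency of order $1/s$ if a Gaussian width attached to it lies below $\sqrt{2\log(sn/k)}$, and it loses a polynomial factor if the width lies above this level. Outside critical cases, we derive the limit distribution of the logarithmic size of the bias directions that replace the lost axes, and we prove that almost all of them occur only once. This yields a formula for the limiting ratio of the number of observed directions to $k$. We also exhibit a regime in which the Bayesian information criteria estimate the number of visible axes instead of $s$.

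## 1. Introduction

An analysis of multivariate extremes often begins by asking which groups of coordinates can be large together. Sparse regular variation (Meyer and Wintenberger, 2021) turns this into a counting problem. For $\boldsymbol x\in\mathbb R_+^d$ with $L_1$-norm $\|\boldsymbol x\|>t$, the Euclidean projection of $\boldsymbol x/t$ onto the unit simplex has the support

$$\beta_t(\boldsymbol x)=\{j:x_j>\tau\},\qquad\text{where }\tau>0\text{ solves }\sum_{j=1}^d(x_j-\tau)_+=t. \tag{1}$$

A set $\beta$ is an *extremal direction* of $\boldsymbol X$ if

$$p_t(\beta):=\mathbb P(\beta_t(\boldsymbol X)=\beta\mid\|\boldsymbol X\|>t)$$

has a positive limit as $t\to\infty$. In an i.i.d. sample of size $n$, let $\widehat t$ be the $(k+1)$-th largest norm, and let $T(\beta)$ count the observations with norm above $\widehat t$ for which $\beta_{\widehat t}=\beta$. The number of sets with $T(\beta)>0$ is denoted by $\widehat s_n$. Those among them that are not extremal are called *bias directions*. Meyer and Wintenberger (2023) and Butsch and Fasen-Hartmann (2025) use information criteria to separate the two kinds.

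Butsch and Fasen-Hartmann (2026) study these criteria in growing dimension. They keep the number of extremal directions fixed and place their assumptions on the counts. In particular, they assume that $\widehat s_n/k$ has a limit $c$, and they note that $c>0$ forces some extremal probabilities to be underestimated. Their first simulation model, a Gaussian copula with Pareto margins, has 75 extremal directions while $n/k$ is at most 20. This suggests a question that their theory does not cover. *How many extremal directions can this model have before the projection stops seeing them, and what is observed in their place?*

We answer it for general correlation matrices.

**Model G.** For each $n$, let $\boldsymbol Y\sim\mathcal N_s(\boldsymbol 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\rho_{ij})$ has unit diagonal. Let $N_{s+1},\dots,N_d$ be i.i.d. standard normal and independent of $\boldsymbol Y$, and set

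$$X_j=\frac1{1-\Phi(Y_j)}\quad(j\le s),\qquad X_j=|N_j|\quad(s<j\le d).$$

The quantities $s,d,k,\boldsymbol\Sigma$ depend on $n$ and satisfy:

- (G1) $\rho_{ij}\le\bar\rho$ for $i\ne j$, where $\bar\rho\in(0,1)$ is fixed.
- (G2) $k\to\infty$, $L:=\log(n/k)\to\infty$ and $(\log s)/L\to\delta\in(0,\infty)$.
- (G3) $d=o(u)$, where $u:=sn/k$.

For every fixed $n$, the extremal directions are the axes $\{1\},\dots,\{s\}$, each with limiting probability $1/s$, whatever $\boldsymbol\Sigma$ is. The observed directions, in contrast, depend strongly on $\boldsymbol\Sigma$. We give a sharp criterion for each axis to be visible (Theorem 3.1), the limit law of the size of an observed direction (Theorem 3.4), and the value of $c$ (Theorem 3.6).

Earlier work on this model concerns a fixed dimension or the sum of the coordinates. Das and Fasen-Hartmann (2024) compute joint tail probabilities in fixed dimension. Sums of this type also arise as combined $p$-values. Liu and Xie (2020) treat growing dimension under bounded eigenvalues, Ota (2026) treats equicorrelated variables at a fixed level, and Liu (2026) studies second-order tails. We use estimates for the sum only as a tool. To our knowledge, the directions (1) have not been analyzed in Model G.

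Several ideas come from other fields. Our decomposition of a tail probability over coordinates follows Siegmund and Yakir (2000). Conditioning on one large coordinate gives a planted model, as in the theory of Gaussian channels and random energy models (Mézard and Montanari, 2009). Sharp thresholds for decoding are due to Tillich and Zémor (2004), and the slope bound in Lemma 2.1 parallels the identity of Guo, Shamai and Verdú (2005). Theorem 3.6 uses a symmetrization of Milman and Pajor (2000) and the small ball inequality of Latała and Oleszkiewicz (2005).

### Example

Let $\boldsymbol H$ be an $s\times s$ matrix with i.i.d. uniform entries on $(0,1)$, and let $\boldsymbol\Sigma$ be $\boldsymbol H^\top\boldsymbol H$ scaled to unit diagonal, following Butsch and Fasen-Hartmann (2026, Section 4.1). The transition then occurs at $s=(n/k)^{1/3}$. If $\delta<1/3$, all but $o_{\mathbb P}(k)$ extreme observations are projected onto an axis. If $\delta>1/3$, only $o_{\mathbb P}(k)$ are, and a typical observed direction has $s\,(k/n)^{1/3+o(1)}$ coordinates.

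### Structure of the paper

Section 2 introduces the quantities that govern the limits. Section 3 states the main results, and Section 4 applies them to factor models. Section 5 concludes. The proofs are in the appendix.

### Notation

We write $[s]=\{1,\dots,s\}$ and $S=X_1+\dots+X_s$. The standard normal density is $\varphi$, and $\|\cdot\|_2$ is the Euclidean norm. The space $C[0,\infty)$ carries the topology of locally uniform convergence. We abbreviate $\mathbb E[Z\mathbf 1_E]$ to $\mathbb E[Z;E]$. Limits are taken as $n\to\infty$.

## 2. Preliminaries

Define the *width* of axis $i$ by

$$w_i:=\mathbb E M_i,\qquad M_i:=\max_{j\in[s]\setminus\{i\}}\frac{Y_j-\rho_{ij}Y_i}{1-\rho_{ij}}, \tag{2}$$

and put $y_n:=\sqrt{2\log u}$. For $\varepsilon\in(0,1)$, axis $i$ is called *$\varepsilon$-visible* if $w_i\le(1-\varepsilon)y_n$ and *$\varepsilon$-invisible* if $w_i\ge(1+\varepsilon)y_n$.

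The bias directions are described by the *profiles*

$$f_i(x):=\frac1L\,\mathbb E\big[\log S\mid Y_i=x\sqrt{2L}\big],\qquad x\ge0. \tag{3}$$

Let $\mathcal F$ be the set of all subsequential limits of profiles as $n\to\infty$.

**Lemma 2.1.** *In Model G, the profiles form a relatively compact subset of $C[0,\infty)$. Every $f\in\mathcal F$ is convex, satisfies $f\ge f(0)=\delta$, and has right derivative at most $2x$ at $x$. There is a number $\omega_f\in(0,\infty)$ such that $f(x)>x^2$ for $x<\omega_f$ and $f(x)=x^2$ for $x\ge\omega_f$. The function $f$ is not differentiable at $\omega_f$.*

Hence $f(x)=1+\delta$ has a unique solution $x_f$, and $1\le x_f^2\le1+\delta$. Set

$$h_f:=1+\delta-x_f^2\in[0,\delta],\qquad \kappa_f:=\frac{2x_f}{f'(x_f)},$$

where $\kappa_f$ is defined if the derivative exists. Convexity gives $f'(x_f)\ge1/x_f$, so $1\le\kappa_f\le2(1+\delta)$.

**Assumption P.** The empirical distribution $\Pi_n$ of $f_1,\dots,f_s$ converges weakly to a probability measure $\Pi$, and $\Pi$-almost every $f$ is differentiable at $x_f$.

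Under this assumption we define

$$\kappa:=\int\kappa_f\,\Pi(df),\qquad \nu(\cdot):=\frac1\kappa\int\mathbf 1\{h_f\in\cdot\}\,\kappa_f\,\Pi(df),\qquad \vartheta:=\Pi(h_f=0). \tag{4}$$

**Remark 2.2.**

(a) By Lemma 2.1, $\Pi_n$ always converges along subsequences. Differentiability excludes critical values of $\delta$, such as $\delta=1/3$ in the example above.

(b) Given $Y_i=x\sqrt{2L}$, the coordinate $X_i$ is roughly $e^{x^2L}$ and the norm is roughly $e^{f(x)L}$. The threshold is roughly $e^{(1+\delta)L}$. Thus the norm reaches the threshold while $X_i$ is still smaller than it by the factor $(n/k)^{h_f}$.

## 3. Observed directions

### 3.1. Extremal directions

Put

$$\widehat\kappa_n:=\widehat t/u,\qquad \widehat p_i:=p_{\widehat t}(\{i\}),\qquad \widehat e_n:=\frac1k\sum_{i=1}^sT(\{i\}).$$

Given $\widehat t$, the count $T(\{i\})$ is binomial with parameters $k$ and $\widehat p_i$. The first theorem does not need Assumption P.

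**Theorem 3.1.** *Suppose Model G and fix $\varepsilon\in(0,1)$. Then $1-o_{\mathbb P}(1)\le\widehat\kappa_n=O_{\mathbb P}(1)$, and the following statements hold.*

*(a) Uniformly over the $\varepsilon$-visible axes, $s\widehat p_i=(1+o_{\mathbb P}(1))/\widehat\kappa_n$.*

*(b) Uniformly over the $\varepsilon$-invisible axes, $s\widehat p_i=O_{\mathbb P}\big(u^{-(1-\bar\rho)\varepsilon^2/8}\big)$.*

*(c) Suppose that all but $o(s)$ axes are of one of these two types. Then $\widehat e_n\xrightarrow{\mathbb P}1$ if and only if the proportion of $\varepsilon$-visible axes tends to one, and $\widehat e_n\xrightarrow{\mathbb P}0$ if and only if it tends to zero.*

**Corollary 3.2.** *In Model G, $\delta<(1-\bar\rho)/\bar\rho$ implies $\widehat e_n\xrightarrow{\mathbb P}1$. The bound is sharp: if all off-diagonal correlations equal $\bar\rho$ and $\delta>(1-\bar\rho)/\bar\rho$, then $\widehat e_n\xrightarrow{\mathbb P}0$.*

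**Remark 3.3.**

(a) All visible axes are underestimated by the same bounded factor, and the invisible ones by a power of $n/k$. Renormalizing the frequencies of the axes therefore does not recover their probabilities when both types occur in positive proportion.

(b) Applying a union bound to (2) gives only the condition $\delta<(1-\bar\rho)/(2\bar\rho)$. The correct exponent is twice as large.

### 3.2. Size of the bias directions

**Theorem 3.4.** *Suppose Model G and Assumption P. Then $\widehat\kappa_n\xrightarrow{\mathbb P}\kappa$, and for every $h\ge0$ with $\nu(\{h\})=0$,*

$$\frac1k\sum_{\beta:\,|\beta|\le(n/k)^h}T(\beta)\xrightarrow{\mathbb P}\nu([0,h]).$$

*Moreover, $\widehat e_n\xrightarrow{\mathbb P}\nu(\{0\})=\vartheta/\kappa$. The proportions of $\varepsilon$-visible and $\varepsilon$-invisible axes tend to $\vartheta$ and $1-\vartheta$ when first $n\to\infty$ and then $\varepsilon\downarrow0$.*

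**Remark 3.5.** The axes account for the whole atom of $\nu$ at zero. Pairs, triples and all other bias directions of subpolynomial size together receive a vanishing share of the observations.

### 3.3. Number of observed directions

**Theorem 3.6.** *Suppose Model G, Assumption P and $\log k=O(L)$. Put*

$$c:=1-\vartheta/\kappa.$$

*(a) Each of the following equals $(c+o_{\mathbb P}(1))k$: the number of observations in bias directions, the number of bias directions, and the number of bias directions observed exactly once.*

*(b) If $k/s\to\infty$, then $\widehat s_n/k\xrightarrow{\mathbb P}c$.*

*(c) If $k/s\to\infty$ and $\log(k/s)=o(L)$, then the number of extremal directions observed at least once is $(\vartheta+o_{\mathbb P}(1))s$.*

In the situation of (c), every rule that selects among the observed directions misses asymptotically at least the proportion $1-\vartheta$ of the extremal ones. For the Bayesian criteria we can be more precise. Let $T_1\ge T_2\ge\cdots$ be the ordered counts and put

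$$m_j:=\frac1{\widehat s_n-j}\sum_{l>j}T_l,\qquad \Lambda(j):=\sum_{l\le j}T_l\log T_l+(\widehat s_n-j)m_j\log m_j.$$

Up to terms that do not depend on $j$, the criteria of Butsch and Fasen-Hartmann (2026) are

$$\begin{aligned}\operatorname{BICU}(j)&=-2\Lambda(j)+2j\log k+j\log\frac{\widehat s_n}{2\pi(\widehat s_n-j)},\\ \operatorname{BICL}(j)&=-2\Lambda(j)+j\log k+j\log\frac{k}{2\pi T_1}.\end{aligned}$$

**Corollary 3.7.** *Suppose Model G and Assumption P with $\vartheta<1$. Let $\ell:=\log s/\log\log s$ and $k/(s\ell)\to\chi\in(\kappa,\infty)$. Then any minimizer $\widehat s^{\,*}$ of BICU or BICL over $1\le j\le2s$ satisfies $\widehat s^{\,*}/s\xrightarrow{\mathbb P}\vartheta$.*

**Remark 3.8.** Corollary 3.7 does not conflict with the consistency theorem of Butsch and Fasen-Hartmann (2026), which requires a fixed number of extremal directions. Also, Theorem 3.6 does not bound the largest bias count. A few directions, such as the full set $\{1,\dots,d\}$, may still occur often.

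## 4. Examples

### 4.1. One common factor

**Proposition 4.1.** *In Model G, suppose that*

$$\max_{i\ne j}|\rho_{ij}-\sqrt{\varrho_i\varrho_j}|\to0$$

*for numbers $\varrho_i=\varrho_{i,n}\in[0,\bar\rho]$ whose empirical distribution tends to a law $Q$ with positive mean. Then $\Pi_n$ tends to the law of*

$$f(x)=\max\{x^2,\ \delta+\varrho x^2\},\qquad\varrho\sim Q.$$

Thus Assumption P holds if $Q$ has no atom at $1/(1+\delta)$, and

$$(h_f,\kappa_f)=\begin{cases}(0,\,1),&\varrho<1/(1+\delta),\\ (1+\delta-1/\varrho,\ 1/\varrho),&\varrho>1/(1+\delta).\end{cases}$$

Varying $Q$ and $\bar\rho$ produces every $\nu$ with compact support in $[0,\delta)$, and hence every $c\in[0,1]$. For instance, let half of the $Y_j$ be independent of all others, and let the rest have common correlation $3/4$. For $\delta>1/3$ we obtain $\vartheta=1/2$, $\kappa=7/6$ and $c=4/7$.

For the matrix in the introduction, Hoeffding's inequality and a union bound give $\max_{i\ne j}|\rho_{ij}-3/4|\xrightarrow{\mathbb P}0$. The claims made there follow. Here and below, random matrices are handled by conditioning on them along almost surely convergent subsequences.

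### 4.2. Many factors with random loadings

**Proposition 4.2.** *Suppose (G2) and (G3). Let $\rho_{ij}=\langle a_i,a_j\rangle$, where the $a_i$ are i.i.d. uniform on the unit sphere of $\mathbb R^r$ and $r/L\to\zeta\in(0,\infty)$. Then (G1) holds for some $\bar\rho$ with probability tending to one, and $\Pi_n$ tends in probability to the point mass at*

$$f(x)=x^2+\Big(\delta-\frac\zeta2\log\Big(1+\frac{2x^2}\zeta\Big)\Big)_+.$$

Consequently, $\widehat e_n\xrightarrow{\mathbb P}1$ if

$$\delta<\frac\zeta2\log\Big(1+\frac{2(1+\delta)}\zeta\Big), \tag{5}$$

and $\widehat e_n\xrightarrow{\mathbb P}0$ under the reverse strict inequality. In the latter case $\nu$ is the point mass at $1+\delta-\xi$, where $\xi>0$ solves $\xi-\frac\zeta2\log(1+2\xi/\zeta)=1$. The axes can therefore disappear even though a typical correlation tends to zero.

To first order, (5) reads $\log s<\frac r2\log(1+y_n^2/r)$. This is the condition of Shannon (1959) for transmitting $s$ messages with energy $y_n^2$ in $r$ uses of a Gaussian channel.

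## 5. Conclusion

In fixed dimension, the correlations of a Gaussian copula do not affect the extremal directions. When the number of axes grows like a power of $n/k$, they determine which axes are visible, how large the bias directions are, and how many directions are observed. In particular, the constant $c$ and the underestimation described by Butsch and Fasen-Hartmann (2026) can be computed from $\boldsymbol\Sigma$ in Model G.

Our proofs use known margins with tail index one. Other tail indices, estimated margins and the critical cases excluded by Assumption P remain open. All results require $L\to\infty$, so they make no quantitative prediction for the cited simulations, where $L<3$.

## Appendix A. Proofs

Put $g=1/(1-\Phi)$ and $\lambda=(\log g)'=g\varphi$. The normal hazard rate satisfies $\lambda'(y)=\lambda(y)(\lambda(y)-y)\in(0,1)$ (Sampford, 1953). It follows that

$$\lambda^2\le2\log g,\qquad g''-yg'=2\lambda'g\le2g,\qquad y\le\lambda(y)\le y+1\quad(y\ge0). \tag{6}$$

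For the first inequality, compare derivatives and note that both sides vanish at $-\infty$. We also use $\log g(y)=y_+^2/2+O(\log(2+y_+))$. Gaussian concentration, Slepian's inequality and Sudakov's minoration are used in their standard forms (Ledoux and Talagrand, 1991).

The variable $M_i$ is independent of $Y_i$. It is a maximum of centered normal variables with variances at most $2/(1-\bar\rho)$, so

$$\mathbb P(|M_i-w_i|\ge z)\le2e^{-(1-\bar\rho)z^2/4}. \tag{7}$$

The event $\{Y_i>M_i\}$ equals $\{Y_i>\max_{j\ne i}Y_j\}$. On this event, $Y_i-Y_j\ge(1-\bar\rho)(Y_i-M_i)$ for all $j\ne i$.

Write $Y_j=\langle a_j,G\rangle$ with unit vectors $a_j$ and a standard normal vector $G$. For nonempty $A\subseteq[s]$, put $S_A=\sum_{j\in A}X_j$ and $H_A=\log S_A$. Since $\log g$ is convex, $H_A$ is a convex function of $G$. By (6),

$$\nabla H_A=\sum_{j\in A}\frac{X_j}{S_A}\lambda(Y_j)a_j,\qquad \lambda(Y_j)\le\sqrt{2H_A}\quad(j\in A). \tag{8}$$

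Hence $\sqrt{2H_A}$ is 1-Lipschitz. The vector $G^{(i)}=G-Y_ia_i$ is independent of $Y_i$. Define

$$H_{A,i}(y)=H_A(G^{(i)}+ya_i),\qquad F_{A,i}(x)=H_{A,i}(x\sqrt{2L})/L,\qquad f_{A,i}=\mathbb EF_{A,i}.$$

We omit $A$ if $A=[s]$, and write $H_i^-,F_i^-,f_i^-$ if $A=[s]\setminus\{i\}$. Throughout, $i$ and $A$ may depend arbitrarily on $n$, so statements proved for all such sequences hold uniformly.

### A.1. Proof of Lemma 2.1

**Step 1. The value at zero.** Given $Y_i=0$, each $Y_j$ is centered normal with variance at most one. For $v\ge2$, the conditional mean of $\min(X_j,v)$ is therefore at most $2+\log v$. Markov's inequality gives $\mathbb P(S>v\mid Y_i=0)\le s(2+\log v)/v$. Thus, for every $\eta>0$ and large $n$,

$$\mathbb P(F_i(0)>\delta+\eta)\le e^{-\eta L/2}. \tag{9}$$

Also, $F_i\ge(\log s)/L$ because $X_j\ge1$ for $j\le s$.

**Step 2. Compactness.** The quantity $\sqrt{F_{A,i}(x)}$ is 1-Lipschitz in $x$ and $(2L)^{-1/2}$-Lipschitz in $G$. Its variance is at most $1/(2L)$. Its mean at zero is bounded, by (9) and $F_{A,i}\le F_i$. Since $f_{A,i}=(\mathbb E\sqrt{F_{A,i}})^2+O(1/L)$, the Arzelà–Ascoli theorem shows that the $f_{A,i}$ are relatively compact. The same bounds give

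$$F_{A,i}-f_{A,i}\xrightarrow{\mathbb P}0\quad\text{in }C[0,\infty). \tag{10}$$

Every $f\in\mathcal F$ is thus convex with $f\ge f(0)=\delta$.

**Step 3. The slope.** Let $\mathcal L=\Delta-\langle G,\nabla\rangle$. By (6), $\mathcal LS\le2S$, and hence $\mathcal LH\le2-\|\nabla H\|_2^2$. Evaluate this at $G^{(i)}+ya_i$ and take expectations. The part of $\mathcal L$ acting orthogonally to $a_i$ has mean zero by Gaussian integration by parts, which applies because $H$ and its first two derivatives grow polynomially. For $\psi(y)=\mathbb EH_i(y)$, Jensen's inequality gives

$$\psi''-y\psi'\le2-(\psi')^2.$$

As $\psi''\ge0$, we obtain $\psi'(y)\le y+\sqrt2$ for $y\ge0$. Equivalently, $f_i'(x)\le2x+2/\sqrt L$.

**Step 4. The point $\omega_f$.** Let $f_i\to f$, and pass to a subsequence with $f_i^-\to f^-$. Then $f(x)=\max\{x^2,f^-(x)\}$. By (8) and (G1), $(H_i^-)'\le\bar\rho\sqrt{2H_i^-}$, so $\sqrt{f^-(x)}-\bar\rho x$ is nonincreasing. Hence $\sqrt{f^-(x)}-x$ decreases strictly from $\sqrt\delta$ to $-\infty$. Let $\omega_f$ be its zero. At this point $\sqrt f$ has left derivative at most $\bar\rho$ and right derivative one. $\square$

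For $x>\omega_f$, Step 4 and (10) show that, given $Y_i=x\sqrt{2L}$, the variable $Y_i$ is the largest with probability tending to one. Together with (7), this proves

$$f_i\to f\quad\Longrightarrow\quad\limsup w_i/\sqrt{2L}\le\omega_f. \tag{11}$$

### A.2. Auxiliary results

**Lemma A.1.** *Let $t/u\to b\in(0,\infty)$. For $i\in A$, put $\kappa_{A,i}=t\,\mathbb E[X_i/S_A;\,S_A>t,\,Y_i>0]$.*

*(a) We have $t\,\mathbb P(S_A>t)\sim\sum_{i\in A}\kappa_{A,i}$, and $\kappa_{A,i}\le7(1+\delta)$ for large $n$.*

*(b) Suppose $f_{A,i}\to f\in\mathcal F$. Then $\liminf\kappa_{A,i}\ge1$, and $\kappa_{A,i}\to\kappa_f$ if $f$ is differentiable at $x_f$. For every $\varepsilon>0$, the contribution of $\{|(\log X_i)/L-x_f^2|>\varepsilon\}$ to $\kappa_{A,i}$ tends to zero.*

*Proof.* (a) We have $\mathbb P(S_A>t)=\sum_{i\in A}\mathbb E[X_i/S_A;S_A>t]$. Since $X_i\le2$ when $Y_i\le0$, these events contribute at most $(2s/t)\mathbb P(S_A>t)$. As $s/t\to0$, the first claim follows.

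Conditioning on $G^{(i)}$ and using $g\varphi=\lambda$ gives $\kappa_{A,i}=\mathbb EJ$, where

$$J=\int_0^\infty te^{-H_{A,i}(y)}\,\mathbf 1\{H_{A,i}(y)>\log t\}\,\lambda(y)\,dy.$$

Since $H_{A,i}\ge\log g$, we always have $J\le\int_0^\infty\min(1,t/g)\lambda\,dy\le1+\log t$. By (9), the event $\{F_i(0)>\delta+1/2\}$ therefore contributes $o(1)$ to $\mathbb EJ$.

On its complement, the convex function $H_{A,i}$ crosses $\log t$ at a unique $y_*>0$, and $y_*\le\sqrt{2\log t}$. Put $D=H_{A,i}'(y_*)$ and $D_+=H_{A,i}'(y_*+1)$. Convexity gives $D_+\ge D\ge L/(3y_*)$ for large $n$. With (6), it also gives

$$\frac{y_*}{D_+}(1-e^{-D_+})\le J\le\int_0^\infty e^{-Dz}(y_*+z+1)\,dz=\frac{y_*+1}D+\frac1{D^2}. \tag{12}$$

The right-hand side is at most $6(1+\delta)+o(1)$. This proves (a) and the uniform integrability of $J$.

(b) By (10), $y_*/\sqrt{2L}\xrightarrow{\mathbb P}x_f$. By convexity, $D\sqrt{2/L}$ and $D_+\sqrt{2/L}$ lie within $o_{\mathbb P}(1)$ of the interval between the one-sided derivatives $f'_-(x_f)$ and $f'_+(x_f)$. Hence (12) yields

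$$\frac{2x_f}{f'_+(x_f)}-o_{\mathbb P}(1)\le J\le\frac{2x_f}{f'_-(x_f)}+o_{\mathbb P}(1).$$

The first fraction is at least one by Lemma 2.1. The part of $J$ with $y>y_*+1$ tends to zero, and $\log g(y)/L\xrightarrow{\mathbb P}x_f^2$ uniformly on $[y_*,y_*+1]$. Uniform integrability completes the proof. $\square$

If $\Pi_n\to\Pi$, Skorokhod's theorem provides, on an auxiliary probability space, uniform indices $I=I_n\in[s]$ and a function $f\sim\Pi$ with $f_I\to f$ almost surely.

**Lemma A.2.** *In this situation, the following limits hold in probability.*

*(a) $w_I/\sqrt{2L}\to\omega_f$.*

*(b) $\mathbf 1\{I\in A\}(f_{A,I}-f)\to0$ for every deterministic sequence of sets $A$.*

*Proof.* For events $E_1,\dots,E_s$, put $q_i(x)=\mathbb P(E_i\mid Y_i=x\sqrt{2L})$. Since $\mathbb E[X_i;E_i]\ge\lambda(0)\sqrt{2L}\int_0^\infty q_i(x)\,dx$,

$$\sum_{i=1}^s\mathbb E[X_i;E_i]=o(s)\quad\Longrightarrow\quad\int_0^\infty q_I(x)\,dx\xrightarrow{\mathbb P}0. \tag{13}$$

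It suffices to argue along subsequences on which the last convergence is almost sure. Note that $\mathbb E[S;S\le e^{L^2}]\le sL^2$.

(a) Take $E_i=\{Y_i>M_i,\ X_i\le S/L^3,\ S\le e^{L^2}\}$. These events are disjoint, so the sum in (13) is at most $s/L$. Suppose $w_I/\sqrt{2L}\to w<\omega_f$ along a further subsequence. By (7) and (10), $q_I\to1$ on $(w,\omega_f)$, which contradicts (13). Now apply (11).

(b) Take $E_i=\{S_A\le S/L^3,\ S\le e^{L^2}\}$ for $i\in A$, and $E_i=\emptyset$ otherwise. The sum is again at most $s/L$. Suppose that $I\in A$ and $f_{A,I}\to\tilde f\ne f$ along a further subsequence. Since $S_A\le S$, we have $\tilde f<f$ on some interval. There $q_I\to1$ by (10), which contradicts (13). $\square$

We next remove the randomness of the threshold. The law of $\|\boldsymbol X\|$ is continuous, because $S$ is a nonconstant analytic function of $G$. Given $\widehat t=t$, the $k$ extreme observations, taken in random order, are therefore i.i.d. under $\mathbb P_t:=\mathbb P(\,\cdot\mid\|\boldsymbol X\|>t)$.

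Call a deterministic sequence $t$ *admissible* if $\mathbb P(\|\boldsymbol X\|>t)\sim k/n$. The tail function evaluated at $\widehat t$ is a uniform order statistic and equals $(1+o_{\mathbb P}(1))k/n$. Hence a limit that holds for every admissible sequence holds in probability at $\widehat t$.

For large $n$, let $x_i$ be the unique solution of $f_i(x_i)=1+\delta$. Then $f_i\to f$ implies $x_i\to x_f$. With the convention $S_\emptyset=0$, put

$$V=\sum_{j>s}X_j,\qquad B_\varepsilon=\sum_{i\le s}X_i\mathbf 1\{|(\log X_i)/L-x_i^2|>\varepsilon\},\qquad A(h)=\{i:1+\delta-x_i^2\le h\}.$$

**Lemma A.3.** *Let $t$ be admissible.*

*(a) We have $1\le\liminf t/u\le\limsup t/u<\infty$. Under $\mathbb P_t$, the ratio $\|\boldsymbol X\|/t$ is tight, $V/t\to0$ in probability, and $\max_{j>s}X_j\le L$ with probability tending to one.*

*(b) Under Assumption P, $t/u\to\kappa$ and $B_\varepsilon/t\to0$ in $\mathbb P_t$-probability. For $b>0$ and $\nu(\{h\})=0$,*

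$$\frac nk\,\mathbb P(S_{A(h)}>bt)\to\frac{\nu((-\infty,h])}b. \tag{14}$$

*Proof.* (a) For fixed $\eta>0$, (G3) and Chernoff's bound give $\mathbb P(V>\eta u)\le e^{-\eta u/2}$ for large $n$. Also, $\mathbb P(\max_{j>s}X_j>L)\le2de^{-L^2/2}$. Both bounds are $o(k/n)$. By Lemma A.1 and compactness, all limit points of $(n/k)\mathbb P(S>bu)$ lie in $[1/b,7(1+\delta)/b]$. These facts imply (a).

(b) Lemma A.1 and bounded convergence give $(n/k)\mathbb P(S>bu)\to\kappa/b$, so $t/u\to\kappa$. Since $\nu(\{h\})=0$, we have $\mathbf 1\{I\in A(h)\}\to\mathbf 1\{h_f\le h\}$ almost surely. By Lemmas A.1 and A.2(b), applied at the level $bt$,

$$\frac1s\sum_{i\in A(h)}\kappa_{A(h),i}\to\int_{\{h_f\le h\}}\kappa_f\,\Pi(df).$$

This proves (14). Finally, the last statement of Lemma A.1(b) and compactness give $\mathbb E[B_\varepsilon/S;S>t/2]=o(k/n)$. Here the coordinates with $Y_i\le0$ are negligible, since their sum is at most $2s=o(t)$. Part (a) now yields $B_\varepsilon/t\to0$. $\square$

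### A.3. Proofs of Theorem 3.1 and Corollary 3.2

The bounds on $\widehat\kappa_n$ follow from Lemma A.3(a). Let $t$ be admissible, so that $g^{-1}(t)=y_n+o(1)$. By (1), the direction is $\{i\}$ exactly on the event

$$D_i=\{X_i-\max_{j\ne i}X_j\ge t\}.$$

In particular, $\mathbb P(D_i)\le1/t$ and $sp_t(\{i\})=O(1)$ for every $i\le s$.

(a) Fix $\eta>0$ and consider the independent events

$$\{X_i>(1+\eta)t\},\qquad\{M_i\le(1-\varepsilon/2)y_n\},\qquad\{\max_{j>s}X_j\le L\}.$$

For an $\varepsilon$-visible axis, the last two have probability tending to one. On the intersection, $Y_j\le Y_i-1$ for $j\in[s]\setminus\{i\}$ and large $n$. Thus $X_j/X_i\le e^{-\lambda(Y_i-1)}\le e^{-y_n/2}$ for these $j$, and $D_i$ occurs. Letting $\eta\downarrow0$ gives $\mathbb P(D_i)\sim1/t$, that is, $sp_t(\{i\})\sim u/t$.

(b) We have $D_i\subseteq\{X_i\ge t,\ Y_i>M_i\}$. Independence and (7) give

$$\mathbb P(D_i)\le\mathbb P\big(Y_i>(1+\tfrac\varepsilon2)y_n\big)+\frac1t\,\mathbb P\big(M_i\le(1+\tfrac\varepsilon2)y_n\big)\le u^{-1-\varepsilon}+\frac2t\,u^{-(1-\bar\rho)\varepsilon^2/8}.$$

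(c) Let $v_n$ be the proportion of $\varepsilon$-visible axes. The conditional variance of $\widehat e_n$ is at most $1/k$, so (a) and (b) give $\widehat e_n=v_n/\widehat\kappa_n+o_{\mathbb P}(1)$. It remains to show that $v_n\to1$ implies $\widehat\kappa_n\xrightarrow{\mathbb P}1$.

Along any subsequence with $\Pi_n\to\Pi$, Lemma A.2(a) gives $\omega_f\le(1-\varepsilon)\sqrt{1+\delta}$ almost surely. Hence $f(x)=x^2$ near $x_f$. Assumption P holds along this subsequence with $\kappa=1$, and Lemma A.3(b) applies. $\square$

*Proof of Corollary 3.2.* If all correlations equal $\bar\rho$, write $Y_j=\sqrt{\bar\rho}\,W+\sqrt{1-\bar\rho}\,Z_j$ with independent standard normal variables. Then $w_i\sim\sqrt{2\log s/(1-\bar\rho)}$, and sharpness follows from Theorem 3.1(c).

Now let $\delta<(1-\bar\rho)/\bar\rho$. Choose $\varepsilon\in(0,1/3)$ with $(1-3\varepsilon)^2(1+\delta)>\delta/(1-\bar\rho)$, and put $y=(1-2\varepsilon)y_n$. For any $\boldsymbol\Sigma$ satisfying (G1),

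$$\frac{\mathbb P(\max_jY_j>y)}{s(1-\Phi(y))}=\frac1s\sum_{i=1}^s\mathbb P(Y_i>M_i\mid Y_i>y).$$

By (7), this tends to one in the equicorrelated case. By Slepian's inequality, the left-hand side can only increase when correlations decrease, so it tends to one in general. If $w_i>(1-\varepsilon)y_n$, the $i$-th summand is at most

$$\mathbb P(Y_i>y+1\mid Y_i>y)+\mathbb P(M_i\le y+1)=o(1).$$

Hence all but $o(s)$ axes are $\varepsilon$-visible, and Theorem 3.1(c) applies. $\square$

### A.4. Proof of Theorem 3.4

Lemma A.3(b) gives $\widehat\kappa_n\xrightarrow{\mathbb P}\kappa$. Let $t$ be admissible and work under $\mathbb P_t$. With $\beta=\beta_t(\boldsymbol X)$ and $\tau$ from (1), put

$$U=\frac{\log|\beta|}L,\qquad U'=\frac{\log(t/\tau)}L.$$

Since $|\beta|\tau\le\|\boldsymbol X\|$, we have $U\le U'+o_{\mathbb P}(1)$. Fix $h\in\mathbb R$ and $\varepsilon>0$ such that $h\pm2\varepsilon$ are not atoms of $\nu$.

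**Step 1. Upper bound.** A coordinate in $[s]\setminus A(h+2\varepsilon)$ that is not counted in $B_\varepsilon$ is at most $e^{(1+\delta-h-\varepsilon)L}$. On $\{U\le h\}$ we therefore have

$$t\le\sum_{j\in\beta}X_j\le S_{A(h+2\varepsilon)}+B_\varepsilon+V+e^{(1+\delta-\varepsilon)L}.$$

The last three terms are $o_{\mathbb P}(t)$. Using (14) with $b\uparrow1$ gives

$$\limsup\mathbb P_t(U\le h)\le\nu((-\infty,h+2\varepsilon]).$$

**Step 2. Lower bound.** Put $v=te^{-hL}$. A coordinate in $A(h-2\varepsilon)$ that is not counted in $B_\varepsilon$ is at least $e^{(1+\delta-h+\varepsilon)L}$, which is of larger order than $v$. Hence

$$\sum_j(X_j-v)_+\ge(1-o(1))\big(S_{A(h-2\varepsilon)}-B_\varepsilon\big).$$

If the left-hand side exceeds $t$, then $\tau>v$ and $U'<h$. Using (14) with $b\downarrow1$ gives

$$\liminf\mathbb P_t(U'\le h)\ge\nu((-\infty,h-2\varepsilon]).$$

**Step 3. The limit law.** Let $\varepsilon\downarrow0$. Together with $U\le U'+o_{\mathbb P}(1)$, the two bounds show that both $U$ and $U'$ converge in law to $\nu$. Chebyshev's inequality, conditionally on $\widehat t$, gives the asserted limit for the counts.

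The bounded variable $\arctan U'-\arctan U$ has mean tending to zero, and its negative part tends to zero in probability. It therefore tends to zero in $L^1$. By tightness,

$$U'-U\to0\quad\text{in }\mathbb P_t\text{-probability}. \tag{15}$$

**Step 4. The atom at zero.** By Lemma 2.1, $h_f=0$ is equivalent to $\omega_f\le\sqrt{1+\delta}$. Equality would make $f$ nondifferentiable at $x_f$, so it has $\Pi$-probability zero. Lemma A.2(a) now gives the asserted proportions of visible and invisible axes.

Theorem 3.1(a),(b), together with $sp_t(\{i\})=O(1)$ for the remaining axes, yields $\widehat e_n\xrightarrow{\mathbb P}\vartheta/\kappa$. Finally, $\kappa_f=1$ whenever $\omega_f<\sqrt{1+\delta}$, so $\nu(\{0\})=\vartheta/\kappa$. $\square$

### A.5. Proof of Theorem 3.6

By (15), the coordinates in a typical observed direction have an average close to their minimum on a logarithmic scale. We show that this is very unlikely for any prescribed large set.

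Let $\gamma$ be the standard Gaussian measure. We use the following theorem of Latała and Oleszkiewicz (2005). If $K_0$ is a symmetric convex body with inradius $w$ and $\gamma(K_0)\le1/2$, then

$$\gamma(bK_0)\le(2b)^{w^2/4}\gamma(K_0),\qquad0\le b\le1. \tag{16}$$

**Lemma A.4.** *For every $R>0$ there are $\eta>0$ and $m_0$, depending only on $R$ and $\bar\rho$, such that every $\beta\subseteq[s]$ with $m=|\beta|\ge m_0$ satisfies*

$$\mathbb P\Big(\frac1m\sum_{j\in\beta}Y_j-\min_{j\in\beta}Y_j\le\eta\sqrt{\log m}\Big)\le m^{-R}.$$

*Proof.* Put $r=\eta\sqrt{\log m}$ and $b_j=m^{-1}\sum_{l\in\beta}a_l-a_j$. The event is $\{G\in K\}$ for the closed convex set

$$K=\{v:\langle b_j,v\rangle\le r\text{ for all }j\in\beta\}.$$

Let $z=\mathbb E[G\mid G\in K]\in K$.

**Step 1. Symmetrization.** We follow Milman and Pajor (2000). By Prékopa's theorem on marginals of log-concave functions,

$$\psi(x)=\gamma\{v:(x+v)/\sqrt2\in K,\ (x-v)/\sqrt2\in K\}$$

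is log-concave. Rotation invariance shows that $\int\psi\,d\gamma=\gamma(K)^2$ and that the probability measure $\psi\,d\gamma/\gamma(K)^2$ has mean $\sqrt2z$. Jensen's inequality, applied first to $\log\psi$ and then to $x\log x$, gives

$$\log\psi(\sqrt2z)\ge\gamma(K)^{-2}\int\psi\log\psi\,d\gamma\ge\log\gamma(K)^2.$$

The numbers $r-\langle b_j,z\rangle$ are nonnegative and have average $r$. Thus they are at most $2r$ on a set $\beta'\subseteq\beta$ with $|\beta'|\ge m/2$. Put $N(v)=\max_{j\in\beta'}|\langle b_j,v\rangle|$. If both points $z\pm v/\sqrt2$ lie in $K$, then $N(v)\le2\sqrt2\,r$. Therefore

$$\gamma(K)^2\le\gamma(N\le3r).$$

**Step 2. Small balls.** We have $\|b_j\|_2\le2$ and $\|b_j-b_l\|_2^2\ge2(1-\bar\rho)$ for $j\ne l$. By Sudakov's minoration and concentration, the median $\mathfrak m$ of $N(G)$ is at least $c_1\sqrt{\log m}$ for large $m$, where $c_1=c_1(\bar\rho)>0$.

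In the span of $(b_j)_{j\in\beta'}$, the set $\{N\le\mathfrak m\}$ is a symmetric convex body with Gaussian measure $1/2$ and inradius at least $\mathfrak m/2$. For $\eta<c_1/6$, (16) gives

$$\gamma(N\le3r)\le(6\eta/c_1)^{c_1^2(\log m)/16}.$$

This is at most $m^{-2R}$ if $\eta$ is small enough. $\square$

*Proof of Theorem 3.6.* (a) Fix $h>0$ with $\nu(\{h\})=0$. Since $\log k=O(L)$, there is $R$ with $2e^{(1-Rh)L}\le k^{-3}$ for large $n$. Take $\eta$ from Lemma A.4 and put $\varepsilon=\eta\sqrt h$. For admissible $t$, let $\mathcal G$ be the event that $\|\boldsymbol X\|>t$ and

$$|\beta|\ge e^{hL},\qquad\|\boldsymbol X\|\le e^{\varepsilon L}|\beta|\tau,\qquad\tau\ge e^{3L/4},\qquad\max_{j>s}X_j\le L.$$

Since $U'$ converges in law to $\nu$, which is supported on $[0,\delta]$, Lemma A.3 and (15) give $\mathbb P_t(\mathcal G)\to\nu([h,\infty))$.

On $\mathcal G$, for large $n$, we have $\beta\subseteq[s]$ and $v:=\min_{j\in\beta}Y_j\ge\sqrt L$. By (6), Jensen's inequality and $g(v)>\tau$,

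$$\frac v{|\beta|}\sum_{j\in\beta}(Y_j-v)\le\frac1{|\beta|}\sum_{j\in\beta}\log\frac{X_j}{g(v)}\le\log\frac{\|\boldsymbol X\|}{|\beta|\tau}\le\varepsilon L.$$

Thus the average of the $Y_j$ over $\beta$ exceeds their minimum by at most $\varepsilon\sqrt L\le\eta\sqrt{\log|\beta|}$. For every deterministic set $\beta_0$, Lemma A.4 gives

$$\mathbb P_t(\mathcal G,\ \beta=\beta_0)\le2e^{L}e^{-RhL}\le k^{-3}.$$

With probability at least $1-1/k$, the extreme observations satisfying $\mathcal G$ therefore have pairwise different directions. Letting $h\downarrow0$ shows that there are at least $(c-o_{\mathbb P}(1))k$ bias directions.

By Theorem 3.4, the bias directions contain $k(1-\widehat e_n)=(c+o_{\mathbb P}(1))k$ observations in total. The number observed exactly once is at least twice the number of bias directions minus this total. This proves (a).

(b) At most $s=o(k)$ observed directions are extremal, so the claim follows from (a).

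(c) By Theorem 3.1, an $\varepsilon$-visible axis is missed with conditional probability at most $e^{-k\widehat p_i}=o_{\mathbb P}(1)$. An $\varepsilon$-invisible axis is observed with conditional probability at most $k\widehat p_i=o_{\mathbb P}(1)$. Both bounds are uniform. Apply Markov's inequality and the last statement of Theorem 3.4. $\square$

### A.6. Proof of Corollary 3.7

Since $\vartheta<1\le\kappa$, we have $c>0$. Theorem 3.6(b) gives $1\le m_j\le k/(\widehat s_n-2s)=O_{\mathbb P}(1)$ for $0\le j\le2s$, with probability tending to one. A direct calculation shows that

$$\Lambda(j)-\Lambda(j-1)=T_j\log\frac{T_j}{m_{j-1}}-(\widehat s_n-j)m_j\log\frac{m_{j-1}}{m_j}.$$

The subtracted term lies in $[0,T_j]$, because $m_{j-1}-m_j=(T_j-m_j)/(\widehat s_n-j+1)$. Hence the increment equals $T_j(\log T_j+O_{\mathbb P}(1))$, uniformly in $j\le2s$. The increments of both penalties lie between $\log k-O_{\mathbb P}(1)$ and $2\log k+O_{\mathbb P}(1)$.

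Choose $b\in(1,\chi/\kappa)$ and note that $\ell\log\ell\sim\log k$. With probability tending to one, both criteria decrease at every step with $T_j\ge b\ell$ and increase at every step with $T_j<\ell/3$. It suffices to show that the numbers of counts exceeding these two levels both equal $(\vartheta+o_{\mathbb P}(1))s$.

By Theorem 3.1(a) and Chebyshev's inequality, all but $o_{\mathbb P}(s)$ of the $\varepsilon$-visible axes have counts above $b\ell$. By Theorems 3.1 and 3.4, the other axes contain a proportion of the observations that vanishes as $n\to\infty$ and then $\varepsilon\downarrow0$. By Theorem 3.6(a), repeated bias directions contain $o_{\mathbb P}(k)$ observations. Since $k=O(s\ell)$, the number of counts of size at least $\ell/3$ in these last two groups is negligible compared with $s$. $\square$

### A.7. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Let $W$ be $\sum_j\sqrt{\varrho_j}\,Y_j$ scaled to variance one. Since $Q$ has positive mean, $c_j:=\operatorname{Cov}(Y_j,W)=\sqrt{\varrho_j}+o(1)$ uniformly in $j$. The standard normal variables

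$$Z_j=\frac{Y_j-c_jW}{\sqrt{1-c_j^2}}$$

satisfy $Y_j^2\le W^2+Z_j^2$, and $\operatorname{Cov}(Z_j,Y_i)=o(1)$ uniformly for $j\ne i$.

**Step 1. Upper bound.** Condition on $Y_i=x\sqrt{2L}$. Then $W^2/2=(\varrho_ix^2+o_{\mathbb P}(1))L$, and each $Z_j$ with $j\ne i$ has mean $o(\sqrt L)$ and variance at most one. For a large constant $C$, we have $\max_{j\ne i}|Z_j|\le C\sqrt L$ with probability tending to one. The conditional mean of $e^{Z_j^2/2}\mathbf 1\{|Z_j|\le C\sqrt L\}$ is at most $e^{o(L)}$. Markov's inequality and (10) give

$$f_i(x)\le\max\{x^2,\ \delta+\varrho_ix^2\}+o(1).$$

**Step 2. Lower bound.** Along a subsequence, we may assume $(f_I,\varrho_I)\to(f,\varrho)$ almost surely. Apply (13) with

$$E_i=\{S\le se^{W^2/2}/L^2,\ |W|\le L\}.$$

The sum there is at most $sL^{-2}\mathbb E[e^{W^2/2};|W|\le L]\le s/L$. If $f(x)<\delta+\varrho x^2$ on an interval, then $q_I\to1$ on that interval, which contradicts (13). Since also $f(x)\ge x^2$, the limit is identified. $\square$

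*Proof of Proposition 4.2.* The inner product of $a_j$ with a fixed unit vector has density $C_r(1-v^2)^{(r-3)/2}$ on $(-1,1)$, where $C_r\asymp\sqrt r$. A union bound gives (G1) for $\bar\rho$ sufficiently close to one.

Fix $x>0$ and put $\mathcal C=\frac\zeta2\log(1+2x^2/\zeta)$. Under the joint law of $G\in\mathbb R^r$ and the loadings, the vector $\tilde G=G^{(1)}+x\sqrt{2L}\,a_1$ satisfies

$$\|\tilde G\|_2^2=(2x^2+\zeta+o_{\mathbb P}(1))L.$$

Given $\tilde G$, the variables $\langle a_j,\tilde G\rangle$, $j\ge2$, are i.i.d. The function

$$v\mapsto\frac{v^2}2+\frac{r-3}2\log\Big(1-\frac{v^2}{\|\tilde G\|_2^2}\Big)$$

is maximal at $v^2=(2x^2+o_{\mathbb P}(1))L$, with value $(x^2-\mathcal C+o_{\mathbb P}(1))L$. Conditional Markov's inequality gives $F_1^-(x)\le\delta+x^2-\mathcal C+o_{\mathbb P}(1)$.

If $\mathcal C<\delta$, the number of $j\ge2$ with $\langle a_j,\tilde G\rangle\ge x\sqrt{2L}$ is conditionally binomial with mean $e^{(\delta-\mathcal C+o_{\mathbb P}(1))L}$. This gives the matching lower bound. If $\mathcal C\ge\delta$, the first coordinate determines the limit.

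In both cases $F_1(x)\xrightarrow{\mathbb P}x^2+(\delta-\mathcal C)_+$. Since (10) holds uniformly in $\boldsymbol\Sigma$, the same is true of $f_1(x)$. Compactness and the exchangeability of the loadings complete the proof. $\square$

## References

Butsch, L. and Fasen-Hartmann, V. (2025). Information criteria for the number of directions of extremes in high-dimensional data. arXiv:2409.10174.

Butsch, L. and Fasen-Hartmann, V. (2026). Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.

Das, B. and Fasen-Hartmann, V. (2024). On heavy-tailed risks under Gaussian copula: the effects of marginal transformation. *J. Multivariate Anal.* **202**. arXiv:2304.05004.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–1282.

Latała, R. and Oleszkiewicz, K. (2005). Small ball probability estimates in terms of width. *Studia Math.* **169**, 305–314.

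Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* **115**, 393–402.

Meyer, N. and Wintenberger, O. (2021). Sparse regular variation. *Adv. in Appl. Probab.* **53**, 1115–1148.

Meyer, N. and Wintenberger, O. (2023). Multivariate sparse clustering for extremes. *J. Amer. Statist. Assoc.* arXiv:2007.11848.

Mézard, M. and Montanari, A. (2009). *Information, Physics, and Computation*. Oxford University Press.

Milman, V. D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* **152**, 314–335.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

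Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* **24**, 130–132.

Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell System Tech. J.* **38**, 611–656.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6**, 191–213.

Tillich, J.-P. and Zémor, G. (2004). The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Trans. Inform. Theory* **50**, 328–331.
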